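# Quantum Monte Carlo without Amplifying Failures: Instance-Optimal Estimation and Near-Minimax Regret for Safe Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian Optimization (BO) tunes a physical system through noisy trials that must not damage it. Quantum versions replace sample averages by Quantum Monte Carlo (QMC) estimation and count each oracle call as one trial. However, QMC changes the distribution of outcomes while it runs, so a rare harmful outcome can become common at a nominally safe design. We determine how much of the speedup remains when this amplification is limited. In the coherent-oracle model with finitely many outcomes, we allow $n$ calls and require that no outcome be exposed more than in $\Lambda n$ classical trials. First, for every distribution, we find the locally optimal constant-confidence error of mean estimation up to an absolute constant. For $\Lambda=1$, it is the expected range of $n$ classical samples divided by $n$. Second, we find the query complexity of testing between compact convex families of distributions. For $\Lambda=1$, total variation distance replaces Hellinger distance. Third, we determine the minimax regret of BO under a bound on the probability of physical failure, up to logarithmic factors. This result covers squared-exponential and Matérn kernels in fixed dimension, with classically chosen designs and a risk budget at least sixteen times the classical union bound. At that smallest budget, bounded-variance noise permits no polynomial quantum advantage, whereas sub-Gaussian noise retains the full advantage up to logarithms.

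## 1 Introduction

Many engineering systems are tuned by trial. In fuselage assembly, for example, actuator forces are adjusted until two sections fit. Each trial returns a noisy measurement of the remaining gap, and an excessive load can break the composite. An optimizer must therefore limit both the number of trials and the chance that one of them causes damage.

Liu et al. (2025) address these requirements with Quantum Safe-Set BO. A model of the constraint certifies a set of designs. At a certified design, QMC estimates the mean response to accuracy $\epsilon$ with about $\sigma/\epsilon$ oracle calls, where sampling needs $\sigma^2/\epsilon^2$. They give polylogarithmic regret bounds for bounded noise and for noise with bounded variance. As is customary in quantum bandits, one call is charged as one trial.

This convention measures cost but overlooks risk. Even a certified design has rare extreme outcomes, and an ordinary trial is safe because they stay rare. Amplitude amplification raises an event of probability $r$ to constant probability within $n\approx r^{-1/2}$ calls. During these calls, the system is exposed to the event as much as in about $n^3$ ordinary trials. Liu et al. point out that existing QMC estimation ignores safety. Their safe set protects the choice of design, but the estimator itself is unchanged.

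We ask which part of the quantum speedup is available without this additional risk. Our contributions are the following.

- We define the *exposure* of a quantum algorithm to each outcome. Bounding it is equivalent, up to a factor of four, to bounding the failure probability under every outcome-dependent hazard (Proposition 1).
- For every distribution and exposure budget, we determine the locally optimal error of mean estimation at constant confidence, with no logarithmic loss (Theorem 1). One estimator attains it without prior knowledge. It also solves every test between two compact convex families with the optimal number of calls, up to a constant (Theorem 2).
- We determine the trade-off between regret and failure probability up to logarithmic factors (Theorem 3). The result assumes a squared-exponential or Matérn kernel in fixed dimension, a bounded noise moment of order $k\ge2$, and a risk budget at least sixteen times the classical union bound.

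Sec. 2 reviews earlier work, and Sec. 3 presents the model and results. Sec. 4 discusses their consequences, and Sec. 5 concludes. The theorems are proved in the appendices.

## 2 Related Work

### 2.1 Safety in Sequential Optimization

Safe BO evaluates only designs that are certified by a confidence bound (Sui et al., 2015). Liu et al. (2025) combine this rule with QMC. Zhang et al. (2026) study safe quantum linear bandits, both with mean constraints and with a bomb that is triggered by unsafe actions. In these works, safety is a property of the design. We study the outcomes produced at a design that has already been certified.

Damage caused by quantum probes is the subject of interaction-free measurement (Elitzur and Vaidman, 1993; Massar et al., 2001) and bomb query complexity (Lin and Lin, 2016). Belovs and Yolcu (2023) measure an algorithm by the total squared norm sent through the oracle. Our exposure splits that quantity by outcome and compares it with the unknown distribution.

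### 2.2 Quantum Algorithms for Estimation and Bandits

Following Montanaro (2015) and Hamoudi (2021), Kothari and O'Donnell (2023) achieved the optimal worst-case error $O(\sigma/n)$. Belovs (2019) showed that the cost of distinguishing two distributions is their inverse Hellinger distance. These are the closest results to Theorems 1 and 2, and both are recovered when exposure is unrestricted. Our estimator uses the Kothari–O'Donnell unitary and a depth-limited version of the quantile search of Dürr and Høyer (1996) and Hamoudi (2021). Its safety comes from randomized response (Warner, 1965). Classical instance-optimal mean estimation was studied by Dang et al. (2023).

Quantum regret bounds are known for linear, kernelized, heavy-tailed and Lipschitz bandits (Wan et al., 2023; Dai et al., 2023; Wu et al., 2023; Yi et al., 2025). Liu, Li and Lui (2026) give lower bounds for multi-armed and linear bandits. None of these restricts the amplification of outcomes. Our outer loop is the weighted method of Wan et al. and Dai et al., run on a partition as in Janz et al. (2020).

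## 3 Safe Quantum Monte Carlo for Bayesian Optimization

### 3.1 Problem Definition and Formulation

A design $\mathbf F\in\mathcal A=[0,1]^d$ produces an outcome $\omega\sim P_{\mathbf F}$ in a finite set. The response $y_{\mathbf F}(\omega)$ can be read from the outcome. The objective $f(\mathbf F)=\mathbb E[y_{\mathbf F}]$ has norm at most $B$ in the reproducing kernel Hilbert space of a squared-exponential (SE) or Matérn-$\nu$ kernel. For some $k\in[2,\infty]$, the noise satisfies
$$\|y_{\mathbf F}-f(\mathbf F)\|_{L^k(P_{\mathbf F})}\le\sigma .$$
We write $q=k/(k-1)$, with $q=1$ for $k=\infty$.

Outcome $\omega$ breaks the system with probability $h_{\mathbf F}(\omega)\in[0,1]$. We call $h_{\mathbf F}$ the *hazard*. The learner need not know it. A design is *admissible* if $\mathbb E_{P_{\mathbf F}}h_{\mathbf F}\le p$. Thus $T$ classical trials at admissible designs fail with probability at most $Tp$.

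The learner has $T$ rounds, with one oracle call per round. Rounds are grouped into stages. At stage $s$, the learner receives a nonempty set $\widehat S_s$ of admissible designs, which may depend on the classical history. It chooses a classical design $\mathbf F_s\in\widehat S_s$ and uses it for $N_s\ge1$ rounds. Quantum memory may be kept between stages. The regret is
$$R_T=\sum_sN_s\Big(\sup_{\widehat S_s}f-f(\mathbf F_s)\Big).$$
This is the nominal-set regret of Liu et al. (2025). Their sets qualify whenever the constraint confidence bound is valid and feasibility implies admissibility. If $\widehat S_s=\mathcal A$, it is the ordinary regret.

### 3.2 Outcome-Safe Quantum Bayesian Optimization

#### 3.2.1 Overview

The method has three parts. Exposure describes the risk of a sequence of calls. A mean estimator keeps exposure within a given budget on every oracle. The BO loop then calls this estimator, so its safety requires no model of the hazard.

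#### 3.2.2 Quantum Oracle and Access Model

Fix a design and omit it from the notation. An *oracle with law $P$* is any unitary $O$ such that
$$O|0\rangle=|\psi_P\rangle=\sum_\omega\sqrt{P(\omega)}\,|\omega\rangle|\varphi_\omega\rangle ,$$
where the $\varphi_\omega$ are unit workspace vectors. A call applies $O$ or $O^\dagger$, possibly controlled. A *plain trial* prepares $\psi_P$ and measures $\omega$. All registers are finite-dimensional.

After measurements are deferred, each call acts as $I\oplus O\oplus O^\dagger$ according to a mode register. The outcome is present just after $O$ and just before $O^\dagger$. Let $\alpha_t$ be the non-idle part of the state on this *outcome side* of call $t$. With $\Pi_\omega$ the projector onto outcome $\omega$, the *exposure* is
$$X(\omega)=\sum_t\|\Pi_\omega\alpha_t\|^2 .$$
For $\Lambda\ge1$, an algorithm is an *$(n,\Lambda)$-algorithm on $O$* if it makes at most $n$ calls and
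$$X(\omega)\le\Lambda nP(\omega)\quad\text{for all }\omega .$$
In particular, $n$ plain trials form an $(n,1)$-algorithm.

A hazard acts on the outcome side of each non-idle call as the measurement with operators $\sqrt h$ and $\sqrt{1-h}$. The first result is a failure and ends the run. On a plain trial, this agrees with Sec. 3.1.

**Proposition 1 (Exposure and physical risk).** *Let $H=\sum_\omega h(\omega)X(\omega)$, where $X$ is computed in the hazard-free run. With several designs, sum over designs as well.*

*(a) The failure probability $P_{\rm f}$ is at most $4H$. An event of probability $\gamma$ in the hazard-free run occurs without a failure with probability at most $2\gamma+2H$.*

*(b) At a fixed design, if $P_{\rm f}\le N\,\mathbb E_Ph$ for every hazard $h$, then $X\le NP$.*

*Proof.* Let $\Psi$ be the hazard-free state and $\Phi$ the unnormalized surviving state. Only a hazard step changes their distance. With $\kappa=\sqrt{1-h}$,
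$$\|\Psi-\kappa\Phi\|^2=\|\Psi-\Phi\|^2+2\operatorname{Re}\langle\Psi|(1-\kappa)|\Phi\rangle-\|\sqrt h\,\Phi\|^2 .$$
Since $0\le1-\kappa\le h$, the middle term is at most $2\|\sqrt h\,\Psi\|\|\sqrt h\,\Phi\|$. Sum over calls and apply Cauchy–Schwarz. The final states satisfy
$$\|\Psi-\Phi\|^2+P_{\rm f}\le2\sqrt{HP_{\rm f}} .$$
Hence $P_{\rm f}\le4H$ and $\|\Psi-\Phi\|^2\le H$. For any projector $\Pi$, it follows that $\|\Pi\Phi\|^2\le2\|\Pi\Psi\|^2+2H$. This proves (a).

For (b), take $h=\eta\mathbf 1_{\{\omega\}}$. Then $P_{\rm f}/\eta\to X(\omega)$ as $\eta\to0$. ∎

#### 3.2.3 Quantum Mean Estimation

Let $G$ be the quantile function of $y$ under $P$. For $0<u\le1/2$, put $\Delta(u)=G(1-u)-G(u)$, which is nonnegative and nonincreasing. For $n\ge2$, define
$$\tau=\frac1{n\min\{\sqrt\Lambda,n\}},\qquad
\rho_{n,\Lambda}(P)=\int_0^\tau\Delta(u)\,du+\frac1n\Big(\int_\tau^{1/2}\Delta(u)^2\,du\Big)^{1/2}.$$

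**Theorem 1 (Instance-optimal safe QMC).** *There is an absolute constant $C$ such that the following hold for all $n\ge2$ and $\Lambda\ge1$.*

*(a) There is an estimator, using no information about $P$, that is an $(n,\Lambda)$-algorithm on every oracle. With probability at least $3/4$, it estimates $\mathbb E_Py$ within $C\rho_{n,\Lambda}(P)$.*

*(b) For every oracle with law $P$, there is an oracle with law $Q$, satisfying $0.99P\le Q\le1.01P$ and $\rho_{n,\Lambda}(Q)\le C\rho_{n,\Lambda}(P)$, with the following property. Every estimator that is an $(n,\Lambda)$-algorithm on both oracles has, on one of them, error at least $\rho_{n,\Lambda}(P)/500$ with probability greater than $1/3$.*

Two evaluations, proved in Appendix B, explain the rate. For independent $Y_i$ distributed as $y$,
$$\rho_{n,1}(P)=\Theta\Big(\frac1n\,\mathbb E\Big[\max_{i\le n}Y_i-\min_{i\le n}Y_i\Big]\Big).\tag{1}$$
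Under the moment assumption of Sec. 3.1,
$$\sup_P\rho_{n,\Lambda}(P)=\Theta\Big(\frac\sigma n+\frac{\sigma}{(n\sqrt\Lambda)^{1/q}}\Big).\tag{2}$$
With bounded variance and $\Lambda=1$, the worst-case error is therefore the classical $\sigma/\sqrt n$. The usual quantum error $\sigma/n$ requires $\Lambda=\Omega(n^2)$.

The same estimator is optimal for testing. Define
$$D_\Lambda(P,Q)=\max\Big\{\mathbb E_Pz-\mathbb E_Qz:\ |z|\le\sqrt\Lambda,\ \ \mathbb E_Pz^2+\mathbb E_Qz^2\le2\Big\},$$
where $z$ ranges over real functions of the outcome.

**Theorem 2 (Safe quantum testing).** *Let $\mathcal P$ and $\mathcal Q$ be disjoint, nonempty, compact convex sets of laws on a finite set. Let $D$ be the minimum of $D_\Lambda$ over $\mathcal P\times\mathcal Q$. Consider algorithms that, on every oracle with law in $\mathcal P\cup\mathcal Q$, are $(n,\Lambda)$-algorithms and identify the family with probability at least $2/3$. The least possible $n$ is $\Theta(1/D)$, with absolute constants.*

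Here $D_1=2\,\mathrm{TV}$. As $\Lambda\to\infty$, $D_\Lambda$ increases to $(\sum 2(P-Q)^2/(P+Q))^{1/2}$, which is the Hellinger distance up to a constant factor. Locally private testing at a fixed privacy level needs $\Theta(\mathrm{TV}^{-2})$ samples (Duchi et al., 2018). At classical exposure, the quantum speedup is thus quadratic relative to *locally private* sampling.

#### 3.2.4 Safe BO Loop with QMC Estimation

Set $a=d/\nu$ for the Matérn kernel and $a=0$ for the SE kernel. For a risk budget $\delta$, put
$$\Lambda=\frac{\delta}{Tp},\qquad \mathcal R=T^{a/(1+a)}+T\,\big(T\sqrt\Lambda\big)^{-1/(q+a)} .$$

**Theorem 3 (Regret under a risk budget).** *In the setting of Sec. 3.1, let $0<\delta\le1/4$ and $0<p\le\delta/(16T)$.*

*(a) With probability at least $1-\delta$, Algorithm 1 completes $T$ rounds without failure and has*
$$R_T\le C(1+\sigma^2)\,\mathcal R\,\log^C(T/\delta).$$

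*(b) Let $T\ge T_0$. Suppose that a learner, on every instance with $\widehat S_s=\mathcal A$, completes $T$ rounds without failure and has $R_T\le R$ with probability at least $1-\delta$. Then $R\ge c\mathcal R$, even if the learner knows the hazard.*

*The constant $C$ depends only on $d$, $B$ and the kernel. The constants $c>0$ and $T_0$ may also depend on $\sigma$.*

The first term of $\mathcal R$ is present even without hazards. The second term is the cost of safety.

The algorithm uses the target accuracy
$$\epsilon=\max\big\{T^{-1/(1+a)},\,(T\sqrt\Lambda)^{-1/(q+a)}\big\}.$$
Lemma 6 partitions $\mathcal A$ into $K$ cells. On each cell, $f$ is within $\epsilon$ of a linear function of $m$ features $\phi$, with coefficient norm at most $B'$. Set $\bar m=m\log_2(1+T/\epsilon^2)$ and $\beta=B'+2\sqrt{\bar m}$.

**Algorithm 1: Outcome-Safe Quantum BO**

Each cell keeps a matrix $V=I$ and a vector $b=0$. Repeat until $T$ rounds are used.

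1. **Compute the acquisition function.** Using the cell of $\mathbf F$, set $w(\mathbf F)=\|\phi(\mathbf F)\|_{V^{-1}}$ and $\mathrm{UCB}(\mathbf F)=\phi(\mathbf F)^\top V^{-1}b+\beta w(\mathbf F)$.
2. **Select.** Choose $\mathbf F_s\in\widehat S_s$ that maximizes UCB to within $\epsilon$. Write $w_s=w(\mathbf F_s)$ and $\phi_s=\phi(\mathbf F_s)$. If $w_s\le\epsilon$, make one plain trial and end the stage.
3. **Evaluate.** Use Eq. (2) to choose $n_s$ so that the $(n_s,\Lambda/16)$-estimator has error at most $w_s$. Let $\hat y_s$ be the median of $\ell=\Theta(\log(T/\delta))$ runs. Fill unused rounds with plain trials, so that $N_s=\ell n_s$. If fewer than $\ell n_s$ rounds remain, spend them on plain trials instead and stop.
4. **Update.** Add $\phi_s\phi_s^\top/w_s^2$ to $V$ and $\phi_s\hat y_s/w_s^2$ to $b$.

## 4 Discussion

The table gives the minimax regret for fixed $\delta$ and $p=\delta/(16T)$, up to logarithmic factors.

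| Noise | SE kernel | Matérn-$\nu$ kernel |
|---|---|---|
| Bounded variance | $T^{1/2}$ | $T^{(\nu+d)/(2\nu+d)}$ |
| Bounded $k$-th moment | $T^{1/k}$ | $T^{1-\nu/(q\nu+d)}$ |
| Bounded or sub-Gaussian | $\operatorname{polylog}T$ | $T^{d/(\nu+d)}$ |

First, the top row has the classical exponents (Scarlett et al., 2017). Algorithm 1 attains them even with median-of-means in place of QMC. For the SE kernel and bounded variance, the second term of $\mathcal R$ is $(T^3p/\delta)^{1/4}$. The polylogarithmic rate in Theorem 2 of Liu et al. (2025) is therefore compatible with physical safety only if $p\le T^{-3}\operatorname{polylog}T$. Classical trials tolerate $p$ of order $1/T$.

Second, light tails allow a safe speedup. Sub-Gaussian noise has $L^k$ norm $O(\sigma\sqrt k)$, so taking $k=\max\{2,\log T\}$ in Theorem 3(a) gives the last row. This includes finite-precision Gaussian noise, the case used in their experiments.

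Finally, these limits concern oracles realized by a coherent physical process that an outcome can damage. If the oracle is only a simulation, nothing can break and unrestricted QMC is appropriate. We do not claim that a fuselage trial can be run coherently.

## 5 Conclusion

A quantum oracle call can carry much more risk than a classical trial at the same design. We characterized the accuracy available at each level of exposure, and derived the regret–risk trade-off for SE and Matérn BO. Near the classical risk level, the tails of the noise decide whether a quantum advantage remains. The optimal dependence on the confidence level, the logarithmic factors in Theorem 3, and superposed designs remain open.

## Appendix A: Comparing Two Runs

We use the inner-product method of Ambainis (2002), with a plane rotation as in Belovs (2019).

**Lemma 1.** *Let $u,v$ be unit vectors with $\langle u|v\rangle=\cos\theta\ge0$, and let $R$ be the rotation of their plane taking $u$ to $v$. Suppose two runs differ only in that certain calls, marked by a register, use $O$ in one run and $RO$ in the other. Let $\alpha_t,\alpha'_t$ be the marked parts of the outcome-side vectors. If the probabilities of an event differ by $\gamma$, then for $e=v-\lambda u$ and any real $\lambda$,*
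$$\frac{\gamma^2}2\le\sum_t\Big(\|\langle e|\alpha_t\rangle\|\,\|\alpha'_t\|+\|\alpha_t\|\,\|\langle e|\alpha'_t\rangle\|+(1-\cos\theta)\|\alpha_t\|\,\|\alpha'_t\|\Big).$$
*Here $\langle e|$ acts on the oracle registers only.*

*Proof.* The final states satisfy
$$\gamma^2\le1-|\langle\Psi|\Psi'\rangle|^2\le2\,|1-\langle\Psi|\Psi'\rangle| .\tag{3}$$
Only marked calls change the inner product. Since $O(RO)^\dagger=R^\dagger$, call $t$ changes it by $\langle\alpha_t|\Sigma(I-R^\dagger)|\alpha'_t\rangle$, where $\Sigma$ is $+1$ on the forward mode and $-1$ on the inverse mode. With $\Pi$ the projector onto the plane,
$$I-R^\dagger=|e\rangle\langle u|-|u\rangle\langle e|+(1-\cos\theta)\Pi .$$
Apply Cauchy–Schwarz to each term and sum over $t$. ∎

**Lemma 2.** *Given an oracle with law $P$ and any law $Q$, there is an oracle with law $Q$ such that the following holds. If an $(n,\Lambda)$-algorithm on both oracles identifies each with probability at least $2/3$, then $nD_\Lambda(P,Q)\ge1/45$.*

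*Proof.* Apply Lemma 1 to $u=\psi_P$ and $v=\psi_Q$, with common workspace vectors, $\lambda=1$ and $\gamma\ge1/3$. Let $A=X/n$ for the first run, so that $A\le\Lambda P$ and $\sum A\le1$. Cauchy–Schwarz over $t$ gives
$$\sum_t\|\langle e|\alpha_t\rangle\|\le n\sum_\omega|\sqrt P-\sqrt Q|\sqrt A\le n\sum_\omega|P-Q|\sqrt{\frac A{P+Q}}\le nD_\Lambda .$$
The last step holds because $z=\operatorname{sign}(P-Q)\sqrt{A/(P+Q)}$, with $0/0=0$, is feasible in the definition of $D_\Lambda$. The second run obeys the same bound. Also $1-\cos\theta\le\mathrm{TV}\le D_\Lambda/2$. Hence $1/18\le\frac52nD_\Lambda$. ∎

## Appendix B: Proof of Theorem 1

We use two standard facts.

*Phase estimation* (Cleve et al., 1998). Let $\chi_\theta$ be the component of a state $\chi$ in the $e^{i\theta}$-eigenspace of a unitary $U$. With $O(1/\eta)$ controlled uses of $U$, one can draw $\theta$ with probability $\|\chi_\theta\|^2$ and report it within $\eta$, modulo $2\pi$, with probability at least $0.99$.

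*Amplitude amplification* (Brassard et al., 2002). If an event has probability $\sin^2\theta$, then after $j$ Grover iterations it has probability $\sin^2((2j+1)\theta)$. The conditional laws on the event and its complement are unchanged. Consequently,
$$\text{the outcome law after $j$ iterations is at most }(2j+1)^2P.\tag{4}$$

**Lemma 3 (Randomized labels limit exposure).** *Let $\chi$ be obtained from $\psi_P$ by an $\omega$-controlled unitary $W$ that writes a random label $Z$ into a new register. Suppose every label has probability at least $\eta$. Consider a routine that prepares $\chi$ and acts on it only by reflections about $\chi$ and by unitaries diagonal in $Z$, possibly controlled by other registers. Then each call has outcome law at most $P/\eta$.*

*Proof.* Implement the reflection as $WO(2|0\rangle\langle0|-I)O^\dagger W^\dagger$, with any control placed on the middle factor. Let $\chi_z$ be the normalized projection of $\chi$ onto label $z$. Between operations, the joint state has the form $\sum_z\chi_z\otimes\gamma_z$. Its outcome law is
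$$\sum_z\|\gamma_z\|^2\Pr(\omega\mid Z=z)\le P(\omega)/\eta .$$
Neither $W$ nor $W^\dagger$ changes this law. ∎

**Lemma 4 (Estimation at a known scale).** *Let $s>0$, and let $x$ be a response with $|x|\le s\sqrt\Lambda$. There is a routine with $O(n)$ calls, each having outcome law at most $16\Lambda P$. If $\mathbb Ex^2\le s^2$, it estimates $\mathbb Ex$ within $s/n$ with probability at least $0.95$.*

*Proof.* Let $J=\lceil\log_2\sqrt\Lambda\rceil$, so $J+1\le2^J\le2\sqrt\Lambda$. The labels are $0$ and $\pm2^js$ for $0\le j\le J$. Round $x$ without bias to an adjacent label $\tilde x$. Then $\tilde x^2\le s^2+4x^2$.

Independently, let $\xi$ equal each nonzero label with probability $1/(8\Lambda)$, and zero otherwise. Then $\Pr(\xi=0)\ge1/2$, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le4s^2/3$. Let $Z$ be $\tilde x$ or $\xi$ according to a fair coin. Every label has probability at least $1/(16\Lambda)$, and $\mathbb EZ=\mathbb Ex/2$. Under the promise, $\bar Z=Z/(64s)$ satisfies $\mathbb E\bar Z^2\le1/1024$.

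For a known number $c$, let $A=\bar Z-c$, viewed as a diagonal operator, and let $\mu=\mathbb EA$. Following Kothari and O'Donnell (2023), put
$$U=(2|\chi\rangle\langle\chi|-I)(1-iA)(1+iA)^{-1},\qquad v=(1+iA)\chi .$$
Direct calculation gives $(U-I)v=-2i\mu\chi$. Thus $\mu\chi_0=0$, and $v_\theta=(i\mu-\mu\cot(\theta/2))\chi_\theta$ for $\theta\ne0$. Moreover, $v-(1+i\mu)\chi=i(A-\mu)\chi$. Taking squared norms and writing $t=-\tan(\theta/2)$,
$$\sum_{\theta\ne0}\|\chi_\theta\|^2(1-\mu/t)^2\le\operatorname{Var}A\le1/1024 .$$
If $|1-\mu/t|\le1/5$, then $|t-\mu|\le|\mu|/4$. The phase $\theta=0$ occurs only when $\mu=0$, and then $t=\mu$. By Markov's inequality, $|t-\mu|\le|\mu|/4$ with probability at least $1-25/1024$.

Suppose $|\mu|\le\eta\le1/32$. Phase estimation to accuracy $\eta/4$ then estimates $\mu$ within $\eta/2$ with probability above $0.9$. Adding this estimate to $c$ halves the error bound.

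Start from $c=0$ and $\eta=1/32$, and perform $L=\lceil\log_24n\rceil$ halvings. At step $i=0,\dots,L-1$, take a median of $O(L-i)$ runs to reduce the error probability to $2^{i-L}/20$. The total error probability is at most $0.05$, and the cost is $O(\sum_i(L-i)2^i)=O(n)$. The output $128sc$ has error at most $4s2^{-L}\le s/n$. Lemma 3 applies whether or not the promise holds. ∎

**Lemma 5 (Quantile search at limited depth).** *Let $\Lambda\le n^2$, so that $\tau=1/(n\sqrt\Lambda)$. There is a routine with $O(n)$ calls, each having outcome law at most $9\Lambda P$, whose output $y_+$ satisfies*
$$P(y>y_+)\le\tau,\qquad P(y\ge y_+)\ge c_0\tau$$
*with probability at least $0.98$. Here $c_0\in(0,1)$ is absolute.*

*Proof.* Start with a plain trial as the record. At attempt $i\ge0$ since the last record, let $b=\lceil\min\{(6/5)^i,\sqrt\Lambda\}\rceil$. Draw $j$ uniformly from $\{0,\dots,b-1\}$. Apply $j$ Grover iterations to the event that $y$ exceeds the record, measure, and update the record if it is exceeded. Stop before the total exceeds $C_1n$ calls. Since $2j+1\le3\sqrt\Lambda$, Eq. (4) gives the bound on each call.

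Let $x=\sin^2\theta>0$ be the mass above the record. An attempt succeeds with probability
$$\frac12-\frac{\sin4b\theta}{4b\sin2\theta}\ \ge\ \frac14\min\{1,b^2x\}.$$
The formula is from Boyer et al. (1998). The inequality is immediate if $b\sin2\theta\ge1$. Otherwise $2b\min\{\theta,\pi/2-\theta\}<\pi/2$. For $\theta\le\pi/4$, average the bound $\sin^2((2j+1)\theta)\ge4(2j+1)^2x/\pi^2$. For $\theta>\pi/4$, use $\sin4b\theta\le0$.

Attempts made before $(6/5)^i$ reaches $\min\{x^{-1/2},\sqrt\Lambda\}$ cost $O(x^{-1/2})$ in total. If $\Lambda x\ge1$, later attempts succeed with probability at least $1/4$, and their expected costs form a geometric series with ratio $9/10$. If $\Lambda x<1$, each later attempt costs $O(\sqrt\Lambda)$ and succeeds with probability at least $\Lambda x/4$. The expected cost of a new record is therefore
$$O\big(x^{-1/2}+(x\sqrt\Lambda)^{-1}\big).$$

Each new record at least halves $x$ with probability at least $1/2$. Hence each interval $(2^l\tau,2^{l+1}\tau]$ is visited at most twice in expectation. The expected cost of reaching $x\le\tau$ is $O(\tau^{-1/2}+n)=O(n)$. For large $C_1$, this happens within the budget with probability at least $0.99$.

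Finally, the set $\{\omega:P(y\ge y(\omega))<c_0\tau\}$ has mass at most $c_0\tau$. By Eq. (4), an attempt with $2j+1$ calls lands there with probability at most $(2j+1)3\sqrt\Lambda\,c_0\tau$. The total probability is at most $3C_1c_0$, which is at most $0.01$ for small $c_0$. ∎

**Proof of Theorem 1(a).** Write $\rho=\rho_{n,\Lambda}(P)$. First let $n\ge3$ and $\Lambda\le n^2$, and allow constant factors in both budgets.

Apply Lemma 5 to $y$ and $-y$, starting from the same plain trial. This gives $y_-\le y_+$. Let $M=y_+-y_-$, and let $\bar y$ be $y$ clipped to $[y_-,y_+]$. If both searches succeed, clipping affects only the top and bottom $\tau$ quantiles, and $\Delta(u)\ge M$ for $u<c_0\tau$. Comparing with the median gives
$$\mathbb E|y-\bar y|\le\int_0^\tau\Delta\le\rho,\qquad \tau M\le\rho/c_0,\qquad
\operatorname{Var}\bar y\le2\tau M^2+\int_\tau^{1/2}\Delta^2 .$$
Since $1/n\le\sqrt\tau$, we have $\sqrt{\operatorname{Var}\bar y}/n=O(\rho)$. If $M=0$, output $y_+$.

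Otherwise, let $c$ be a fresh plain sample of $\bar y$, and put $x=\bar y-c$. By Markov's inequality, $\|x\|_2^2\le200\operatorname{Var}\bar y$ with probability at least $0.99$.

Attach a coin with success probability $x^2/M^2$, and apply phase estimation to its Grover operator. With $O(\sqrt\Lambda)$ iterations, this gives $\hat v\in[0,1]$ within $1/\sqrt\Lambda$ of $\|x\|_2/M$, with probability at least $0.99$. By Eq. (4), each call has outcome law $O(\Lambda)P$.

Set $s=M(\hat v+1/\sqrt\Lambda)$. Then $|x|\le s\sqrt\Lambda$ always holds. On success, $\|x\|_2\le s\le\|x\|_2+2M/\sqrt\Lambda$. Lemma 4 now estimates $\mathbb Ex$ within
$$s/n\le\|x\|_2/n+2\tau M=O(\rho).$$
Add $c$ to this estimate. The total error probability is at most $0.11$. On every branch there are $O(n)$ calls, each with outcome law $O(\Lambda)P$.

To meet the budgets exactly for general $n$ and $\Lambda$, run this procedure with $n'=\lfloor n/C_0\rfloor$ and $\min\{\Lambda,n'^2\}$, where $C_0$ is a large absolute constant. Monotonicity of $\Delta$ gives $\rho_{n',\Lambda}\le(n/n')^2\rho$. If $n<3C_0$, output one plain sample instead. Its expected error is at most $2\int_0^{1/2}\Delta\le\rho/\tau\le9C_0^2\rho$, so Markov's inequality applies. ∎

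**Proof of Theorem 1(b).** Let $S^2=\int_0^{1/2}\Delta(\max\{u,\tau\})^2du$, and define
$$g(u)=\mathbf 1\{u\le\tau\}+\frac{\Delta(\max\{u,\tau\})}{nS}.$$
Omit the second term if $S=0$. Since $S\ge\sqrt\tau\,\Delta(\tau)\ge\Delta(\tau)/n$, we have $0\le g\le2$.

Couple $\omega$ with a uniform variable $U$ so that $y(\omega)=G(U)$. Let $\xi=g(1-U)$ for $U>1/2$ and $\xi=-g(U)$ otherwise. Since $\mathbb E\xi=0$,
$$Q(\omega)=P(\omega)\big(1+\mathbb E[\xi\mid\omega]/250\big)$$
is a law between $0.99P$ and $1.01P$. Its mean satisfies
$$\mathbb E_Qy-\mathbb E_Py=\frac1{250}\int_0^{1/2}g\Delta\ge\frac1{250}\Big(\int_0^\tau\Delta+\frac Sn\Big)\ge\frac\rho{250}.$$

Let $z$ be feasible for $D_\Lambda(P,Q)$. The first term of $g$ contributes at most $\min\{2\tau\sqrt\Lambda,2\sqrt\tau\}\le2/n$ to $|\mathbb E\xi z|$. The second contributes at most $2/n$ by Cauchy–Schwarz. Thus $nD_\Lambda\le4/250<1/45$.

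An estimator with error below $\rho/500$, with probability at least $2/3$ on both oracles, would identify them. This contradicts Lemma 2.

Finally, $Q\le1.01P$ implies $\Delta_Q(u)\le\Delta(u/1.01)$ for almost every $u$. Together with $\sqrt\tau\,\Delta(\tau/1.01)/n\le\tau\Delta(\tau/1.01)\le1.01\rho$, this gives $\rho_{n,\Lambda}(Q)=O(\rho)$. ∎

**Proof of Eqs. (1) and (2).** Let $I_n=\int_0^{1/n}\Delta$. Monotonicity gives $I_n\le\rho_{n,1}\le2I_n$. The expected range equals
$$\int_0^{1/2}\Delta(u)\,n\big[(1-u)^{n-1}-u^{n-1}\big]du .$$
The weight is at most $n$, has integral at most one, and is at least $n/4$ on $(0,1/(2n))$. The expected range therefore lies in $[nI_n/8,\,nI_n]$. This proves Eq. (1).

Hölder's inequality gives $\int_0^\tau\Delta\le\sigma(2\tau)^{1/q}$, and $\int_0^{1/2}\Delta^2\le2\sigma^2$. Since $q\le2$, we have $\tau^{1/q}\le(n\sqrt\Lambda)^{-1/q}+1/n$. This proves the upper bound in Eq. (2). For the lower bound, consider two responses. One is uniform on $\pm\sigma$. The other takes each value $\pm\sigma(2\tau)^{-1/k}$ with probability $\tau$ and is zero otherwise. ∎

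## Appendix C: Proof of Theorem 2

The lower bound is Lemma 2 applied to a minimizing pair. The upper bound adapts the classical minimax argument for convex hypotheses (Le Cam, 1986). For $|z|\le\sqrt\Lambda$, put
$$\Gamma(z;P,Q)=\mathbb E_Pz-\mathbb E_Qz-\frac D4\big(\mathbb E_Pz^2+\mathbb E_Qz^2\big).$$
For each pair, the maximizer in $D_\Lambda(P,Q)$ gives $\Gamma\ge D/2$. The function $\Gamma$ is continuous, concave in $z$ and affine in $(P,Q)$, on compact convex domains. By the minimax theorem, a single $z$ gives $\Gamma\ge D/2$ for all pairs. Hence there is a threshold $t$ such that
$$\mathbb E_Pz\ge t+\frac D4(1+\mathbb E_Pz^2)\ \text{ on }\mathcal P,\qquad
\mathbb E_Qz\le t-\frac D4(1+\mathbb E_Qz^2)\ \text{ on }\mathcal Q .$$

For the response $z$ under any law, $\Delta\le2\sqrt\Lambda$ and $\int_0^{1/2}\Delta^2\le2\mathbb Ez^2$. To bound $\int_0^\tau\Delta$, use the first inequality if $\Lambda\le n^2$, and Cauchy–Schwarz otherwise. This gives $\rho_{n,\Lambda}\le4(1+\mathbb Ez^2)/n$.

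By Theorem 1(a), comparing the estimate of $\mathbb Ez$ with $t$ identifies the family once $n\ge2$ and $n>16C/D$. Since $D\le2$, such an $n$ can be taken to be $O(1/D)$. ∎

## Appendix D: Proof of Theorem 3

**Lemma 6 (Local features).** *For $0<\epsilon\le1$, there is a partition of $\mathcal A$ into $K=O(\epsilon^{-a})$ cells, with features $\phi\in\mathbb R^m$ satisfying $\|\phi\|\le1$ and $m=O(\log^d(e/\epsilon))$, such that the following holds. On each cell, every $f$ of norm at most $B$ is uniformly within $\epsilon$ of some $\theta^\top\phi$ with $\|\theta\|\le B'=O(1)$.*

*Proof.* For the SE kernel with length scale $l$, use one cell and the features
$$\phi_\alpha(x)=e^{-|x|^2/2l^2}\frac{x^\alpha}{l^{|\alpha|}\sqrt{\alpha!}} .$$
Then $f=\sum_\alpha\theta_\alpha\phi_\alpha$ with $\|\theta\|\le B$. The sum of $\phi_\alpha(x)^2$ over $|\alpha|>j$ is a Poisson tail with mean at most $d/l^2$, so it is $O(e^{-j})$. Truncate at $j=O(\log(e/\epsilon))$.

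For the Matérn kernel, $f$ has an extension with $\int|\hat f|^2(1+|\xi|^2)^{\nu+d/2}d\xi=O(B^2)$. Split it at frequency $L$. By Cauchy–Schwarz, the high-frequency part is uniformly $O(L^{-\nu})$. The derivatives of order $j=\lfloor\nu\rfloor+1$ of the low-frequency part are $O(L^{j-\nu})$. On a cube of side $1/L$, Taylor's theorem therefore approximates $f$ within $O(L^{-\nu})$ by a polynomial of degree below $j$.

Take an integer $L=\Theta(\epsilon^{-1/\nu})$, and use normalized monomials in the rescaled coordinates of each cube. The polynomial is bounded on the cube and has fixed degree, so its coefficients are bounded. ∎

**Proof of Theorem 3(a).** Consider the hazard-free run. The length $N_s$ is fixed at the start of each stage, and the conditional exposure of that stage is at most $(\Lambda/16+1)N_sP_{\mathbf F_s}$. Since $\Lambda\ge16$,
$$H\le\Lambda Tp/8=\delta/8 .$$
Choose $\ell$ so that all estimates satisfy $|\hat y_s-f(\mathbf F_s)|\le w_s$, except with probability $\delta/8$. By Proposition 1, the probability of a failure or an inaccurate estimate in the physical run is at most $6H+\delta/4\le\delta$. Assume that neither occurs.

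Each update doubles $\det V$ in its cell, while $\|V\|\le1+T/\epsilon^2$. Each cell therefore has at most $\bar m$ updates.

Fix a cell. Let $A$ have rows $\phi_i^\top/w_i$ over its updates, and let $\zeta_i=(\hat y_i-\theta^\top\phi_i)/w_i$. Then $|\zeta_i|\le2$, $V=I+A^\top A$, and
$$V^{-1}b-\theta=V^{-1}(A^\top\zeta-\theta).$$
Since $\|A^\top\zeta\|_{V^{-1}}\le\|\zeta\|\le2\sqrt{\bar m}$, we obtain $|f-\phi^\top V^{-1}b|\le\beta w+\epsilon$ throughout the cell. Each round of stage $s$ thus has regret at most
$$2\beta w_s+3\epsilon\le5\beta\max\{w_s,\epsilon\}.$$

Stages with $w_s\le\epsilon$ contribute at most $5\beta T\epsilon$. There are at most $K\bar m+1$ other stages. For these, $\epsilon<w_s\le1$, and Eq. (2) allows
$$n_s=O\Big(1+\frac\sigma{w_s}+\frac{(\sigma/w_s)^q}{\sqrt\Lambda}\Big).$$
Consequently,
$$R_T\le5\beta T\epsilon+O\Big((1+\sigma^2)\,\beta\bar m\ell\,\epsilon^{-a}\big(1+\epsilon^{1-q}/\sqrt\Lambda\big)\Big).$$
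The choice of $\epsilon$ makes both $\epsilon^{-a}$ and $\epsilon^{1-q-a}/\sqrt\Lambda$ at most $T\epsilon\le\mathcal R$. Since $\epsilon\ge1/T$, the factors $\beta$, $\bar m$ and $\ell$ are polylogarithmic in $T/\delta$. ∎

For the lower bound, we give the dangerous outcome a hidden label. This makes the argument depend only on the risk taken under the null instance, where all cells share one risk budget.

**Lemma 7 (Hidden tail).** *Let $p\le r\le1$. Take outcomes $0,\dots,J$, with hazard zero at $0$ and $p/r$ elsewhere. Let $R_j$ be the plane rotation taking $|0\rangle$ to $\sqrt{1-r}|0\rangle+\sqrt r|j\rangle$. Suppose a learner makes at most $n$ calls in a set $\mathcal C$ of designs. Compare the physical runs in which the oracle on $\mathcal C$ is $I$ or $R_j$, with everything else fixed. Let $\gamma_j$ be the difference in probability of a fixed event. Let $\delta_j$ be the probability of failure in $\mathcal C$ under $R_j$. For uniform $j\in\{1,\dots,J\}$,*
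$$\tfrac12\mathbb E\gamma_j^2\le r\sqrt{n\,\mathbb E\delta_j/p}+rn+n\sqrt{r/J}.$$

*Proof.* Treat the hazard measurement as part of the algorithm, with all calls idle after a failure. It is the same operation in both runs. Apply Lemma 1 with $e=\sqrt r|j\rangle$ and $1-\cos\theta\le r$. Both $\sum_t\|\alpha_t\|^2$ and $\sum_t\|\alpha'_t\|^2$ are at most $n$.

Under $R_j$, call $t$ causes a failure in $\mathcal C$ with probability at least $(p/r)\|\langle j|\alpha'_t\rangle\|^2$. This also holds for an inverse call, where the preceding hazard step only reduces the surviving amplitude. Hence $\sum_t\|\langle j|\alpha'_t\rangle\|^2\le r\delta_j/p$.

The run under $I$ does not depend on $j$, so $\mathbb E\sum_t\|\langle j|\alpha_t\rangle\|^2\le n/J$. Cauchy–Schwarz and Jensen's inequality give the claim. ∎

**Proof of Theorem 3(b).** We bound $R$ by each term of $\mathcal R$ separately. All oracles from Lemma 7 have nominal failure probability at most $p$, so every design is admissible.

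*Second term, Matérn kernel.* Put $\epsilon=c_1(T\sqrt\Lambda)^{-1/(q+a)}$ for a small constant $c_1$. As in Scarlett et al. (2017), partition $\mathcal A$ into $K=L^d$ cubes and place a rescaled smooth bump $b_i$ inside cube $i$, with $0\le b_i\le1$ and maximum one. Its kernel norm is $O(L^\nu)$. We can therefore take $K=\Theta(\epsilon^{-a})$ with $\|\epsilon b_i\|\le B$.

Set $r=K/(32T\sqrt\Lambda)$. For $T\ge T_0$, we have $K\ge8$ and $p\le r\le1$. In cube $i$, define
$$y_{\mathbf F}(0)=\epsilon b_i(\mathbf F),\qquad y_{\mathbf F}(j)=-\epsilon b_i(\mathbf F)\frac{1-r}r\quad(j\ge1).$$
The null instance uses $R_{j_i}$ in cube $i$, with independent uniform labels $j_1,\dots,j_K$. Its objective is zero. Alternative $i$ replaces the oracle in cube $i$ by $I$, and its objective is $\epsilon b_i$.

The noise has $L^k$ norm at most $2\epsilon r^{-1/q}$. Since $r=\Omega(\epsilon^q/c_1^{q+a})$, this is at most $\sigma$ for small $c_1$.

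Suppose $R<\epsilon T/2$. Let $n=\lfloor4T/K\rfloor\le T/2$, and let $E_i$ be the event that cube $i$ is selected in more than $n$ rounds. Under alternative $i$, every round outside that cube costs $\epsilon$, so $\Pr(E_i)\ge3/4$. Under a null instance, at most $K/4$ of these events occur in any run. The difference in probability, averaged over $i$ and the labels, is therefore at least $1/2$.

For comparison $i$, stop the learner when $E_i$ occurs, before the next call. This preserves $\Pr(E_i)$ and limits it to $n$ calls in cube $i$. Under the null, the failure probability in cube $i$ averages to at most $\delta/K$. Averaging Lemma 7, using Jensen's inequality and $\delta/p=T\Lambda$, gives
$$\frac18\le\frac{rT}K\big(2\sqrt\Lambda+4\big)+n\sqrt{r/J}\le\frac3{32}+n\sqrt{r/J}.$$
This is false for large $J$. Hence $R\ge\epsilon T/2$.

*Second term, SE kernel.* Let $b$ be the kernel section at the origin. It has norm one, takes values in $(0,1]$, and has oscillation $v=\max b-\min b>0$. Set
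$$r=\frac1{16T\sqrt\Lambda}\ge p,\qquad \epsilon=\min\{B,\sigma/4\}\,r^{1/q}.$$
Define $y_{\mathbf F}(0)=\epsilon b(\mathbf F)$ and $y_{\mathbf F}(j)=\epsilon b(\mathbf F)(1-2/r)$ for $j\ge1$. The oracles $I$ and $R_j$ give objectives $\epsilon b$ and $-\epsilon b$. The noise has $L^k$ norm at most $4\epsilon r^{-1/q}\le\sigma$.

For any sequence of $T$ designs, the two regrets sum to $\epsilon vT$. Suppose $R<\epsilon vT/2$. The event of finishing with regret at most $R$ for $\epsilon b$ then has probability at least $3/4$ under $I$ and at most $1/4$ under $R_j$. Lemma 7 with $n=T$ gives
$$\frac18\le rT(\sqrt\Lambda+1)+T\sqrt{r/J}\le\frac5{64}+T\sqrt{r/J}.$$
This is false for large $J$, so $R\ge\epsilon vT/2$.

*First term.* Take no hazard. Let the responses be $\pm\sigma/2$ with probabilities $1/2\pm f(\mathbf F)/\sigma$, prepared by real two-dimensional rotations. For objectives bounded by $\epsilon\le\sigma/4$, these oracles differ by $O(\epsilon/\sigma)$ in operator norm. Thus $n$ calls at designs where they differ change the inner product in Eq. (3) by $O(n\epsilon/\sigma)$.

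Repeat the two comparisons with the same forms of objectives and events. In both, $n=O(T\epsilon^a)$. For $\epsilon=c_2T^{-1/(1+a)}$ with small $c_2$, the change is below $1/8$, which contradicts a probability difference of $1/2$. Hence $R=\Omega(\epsilon T)=\Omega(T^{a/(1+a)})$. ∎
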